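# From Forecast to Markdown: A Pool Needs Fewer Samples Than a Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

In the **pool** model of dynamic pricing, unit-demand customers check the price at Poisson times of rate $\lambda$ and leave once they buy. We ask how much a seller loses by optimizing her markdown for the wrong valuation distribution. For valuations in $[0,1]$, we show that the loss per customer is at most the Kullback–Leibler divergence of the truth from the forecast. The constant $1$ is *sharp* for every $\lambda$. In the **stream** model, the loss can be of the order of the square root of the divergence. We then show that the minimax loss from $N$ valuation samples is
$$\Theta\Big((1-e^{-\lambda})\min\{N^{-1/2},\ \lambda^{-1/3}N^{-2/3},\ \lambda^{-1}\}\Big)$$
for all $N$ and $\lambda$, with universal constants. Thus, at any fixed rate, an *arbitrary* pool can be priced from $\Theta(\varepsilon^{-3/2})$ samples, while a stream requires $\Theta(\varepsilon^{-2})$. The gap persists for multiplicative guarantees and for adversarial sequences of pools.

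## 1 Introduction

Markdown calendars are often fixed before the season opens. A retailer surveys some customers, estimates how many would pay each price, and decides how long to hold each price. The estimate is never exact, so she needs to know what its errors will cost and how large the survey should be.

In the **stream** model, each customer sees one price, and small errors can be expensive. Suppose that valuations are $1/2$ or $1$, that the true share of high valuations is $1/2+\Delta$, and that the forecast is $1/2-\Delta$. The seller posts $1/2$ instead of $1$ and loses $\Delta$ per customer. This example is why accuracy $\varepsilon$ takes $\Omega(\varepsilon^{-2})$ samples.

In the **pool** model of [Anonymous, 2024, Cui et al., 2023], customers keep returning until they see an acceptable price. A price then affects all later sales, and it is natural to expect errors to compound. The analysis in [Anonymous, 2024, Lemma 4.7] charges estimation error to revenue at a linear rate, as one would in a stream.

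We show that the cost is *quadratic*. In the example above, a pool loses at most $6\Delta^2$, whatever the monitoring rate. The reason is that holding a price depletes the customers who accept it, so time at each price has diminishing returns. The seller therefore hedges between competing prices, and a small error in the forecast changes the hedge only slightly.

### 1.1 Our Contribution

Valuations lie in $[0,1]$. We make no regularity, smoothness or uniqueness assumption.

1. **The Cost of a Wrong Forecast.**

   a) **A Sharp Inequality.** Suppose that $n_i$ customers have valuation $v_i$ and the seller optimizes for estimates $\hat n_i\ge0$. She loses at most
   $$\sum_i v_i\,\frac{(n_i-\hat n_i)^2}{n_i+\hat n_i}.$$
   For distributions, she loses at most the KL divergence. Neither constant can be improved at any $\lambda$; see Theorem 3.1.

   b) **The Value of Personalization.** Tailoring markdowns to a signal about the customer gains at most the mutual information between signal and valuation; see Corollary 3.2.

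2. **Optimal Pricing From Samples.**

   a) **The Minimax Loss.** We determine the loss from $N$ samples, up to a universal constant, for all $N$ and $\lambda$; see Theorem 4.1. A pool has the stream's rate only when $\lambda=O(N^{-1/2})$.

   b) **Finitely Many Valuations.** With $k$ valuations, the loss is at most $(k-1)/N$. For $\lambda\le1$, our bounds are tight jointly in $N$, $\lambda$ and $k$.

   c) **Multiplicative Guarantees.** If valuations lie within a factor $\rho$, the known competitive ratio without data is $1/(1+\log\rho)$. At fixed $\lambda$, raising it to $1-\varepsilon$ takes $\Theta(\rho\,\varepsilon^{-3/2})$ samples; see Theorem 4.2.

3. **Repeated Seasons.** If an arbitrary new pool arrives in each of $T$ seasons and is revealed afterwards, the minimax regret at fixed $\lambda$ is $\tilde\Theta(T^{1/3})$; see Theorem 5.1.

### 1.2 Literature Review

**The Pool Model.** [Anonymous, 2024] shows that markdowns are optimal among non-adaptive policies, finds the competitive ratios $1/k$ and $1/(1+\log\rho)$, and proves $\tilde O(k^{3/4}n^{3/4})$ regret for learning from sales within one season. The longer treatment [Cui et al., 2023] improves the regret to $\tilde O(k^{2/3}n^{2/3})$ and proves that revenue is concave in the holding times. We use a stronger property: the *uncollected* valuation is log-convex. Our seller has forecasts or valuation samples, so our bounds do not concern their single-season regret.

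**Revenue Maximization From Samples.** This subject is well developed for posted prices and auctions [Cole and Roughgarden, 2014, Huang et al., 2018, Guo et al., 2019, Jin et al., 2026]. A posted price takes $\Theta(\varepsilon^{-2})$ samples for additive error and $\tilde\Theta(\rho\,\varepsilon^{-2})$ for multiplicative error. The exponent drops to $3/2$ under a monotone hazard rate [Huang et al., 2018]. Similarly, full-feedback regret is of order $\sqrt T$ in general and $\tilde\Theta(T^{1/3})$ under a monotone hazard rate or curvature [Dai et al., 2026]. For general bounded distributions, the exponent cannot be improved even with distribution-dependent constants [Hanneke et al., 2026]. Lower bounds of order $\varepsilon^{-2}$ also hold for learning price sequences [Mashiah et al., 2022, Jin et al., 2024]. We obtain the faster exponents for every distribution.

**Fast Rates in Learning.** Theorem 3.1 and Corollary 3.2(b) are pricing analogues of the portfolio bounds of [Barron and Cover, 1988]. Exp-concave losses in dimension $k$ are known to admit rates of order $k/N$ [Hazan et al., 2007, Koren and Levy, 2015], but a markdown is an infinite-dimensional object. The exponent $2/3$ is familiar from isotonic regression [Zhang, 2002]. We use the margin idea of [Tsybakov, 2004], the offset symmetrization of [Liang et al., 2015], and the hypercube method of [Assouad, 1983]. Section 5 adapts the covering argument of [Kotłowski et al., 2016].

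## 2 Model and Preliminaries

The horizon is $[0,1]$. Each customer checks the price according to an independent Poisson process of known rate $\lambda>0$. She buys one unit at the first price she sees that is at most her valuation. We write
$$\theta=1-e^{-\lambda},\qquad \Lambda=1+\lambda,\qquad \varphi(a,b)=a\log(a/b)-a+b.$$
Note that $\theta\le\min\{1,\lambda\}\le2\lambda/\Lambda$. Logarithms are natural, and $c$ denotes a positive universal constant that may change between occurrences.

**Pools.** A *pool* is a finite measure $P$ on $[0,1]$, with total mass $|P|$. An instance with $n_i$ customers of valuation $v_i$ is the pool $\sum_i n_i\delta_{v_i}$. When $|P|=1$, revenue is measured per customer. We write $Pf=\int f\,dP$.

**Policies.** A deterministic price path $(X_t)$ defines a measure $\mu(A)=\lambda\cdot\mathrm{Leb}\{t:X_t\in A\}$ on $[0,1]$, of mass $\lambda$. Every measure of mass $\lambda$ comes from a non-increasing path, that is, a *markdown*.

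**Proposition 2.1** (Expected Payment)**.** *Under the markdown $\mu$, a customer of valuation $v$ pays in expectation*
$$r_\mu(v)=v-b_\mu(v),\qquad\text{where}\quad b_\mu(v)=\int_0^v e^{-\mu[p,v]}\,dp.$$
*No other path with the same $\mu$ collects more. The function $r_\mu$ is non-decreasing, with values in $[0,\theta]$.*

*Proof.* The prices at the customer's monitoring times form a Poisson process of intensity $\mu$. She pays at most its largest point in $[0,v]$, taken to be $0$ if there is none. Under a markdown she pays exactly this point. It is non-decreasing in $v$, and it is at least $p\in(0,v]$ with probability $1-e^{-\mu[p,v]}\le\theta$. ∎

From now on, a *policy* is a markdown $\mu$. Define
$$\mathrm{Rev}(\mu,P)=Pr_\mu,\qquad \mathrm{OPT}(P)=\max_\mu\mathrm{Rev}(\mu,P),\qquad \mathrm{Loss}(\mu,P)=\mathrm{OPT}(P)-\mathrm{Rev}(\mu,P).$$
The maximum exists because the set of policies is weakly compact and $\mu\mapsto\mu[p,v]$ is upper semicontinuous. We let $\mu_P$ denote any maximizer.

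If there are finitely many valuations, nothing is lost by using only these as prices. Indeed, raise each price to the nearest valuation at or above it, and lower any remaining price to the top valuation. This decreases no $\mu[p,v]$ in which $v$ is a valuation.

### 2.1 Optimization Under Known Demand

Our upper bounds in Sections 3 and 4 rest on the following property of optimal policies. For $v>0$ we have $ve^{-\lambda}\le b_\mu(v)\le v$. At $v=0$, integrands involving $b_\mu$ are read as $0$.

**Lemma 2.2** (Optimality Inequality)**.** *If $\nu$ is optimal for $Q$, then every policy $\mu$ satisfies*
$$\int b_\nu\log(b_\nu/b_\mu)\,dQ\le0.$$

*Proof.* For $s\in[0,1]$, Hölder's inequality gives $b_{(1-s)\nu+s\mu}\le b_\nu^{1-s}b_\mu^s$. Since $\nu$ minimizes $Qb_\nu$, it follows that $Qb_\nu\le Q[b_\nu(b_\mu/b_\nu)^s]$, with equality at $s=0$. The ratio $b_\mu/b_\nu$ lies in $[e^{-\lambda},e^\lambda]$, so we may differentiate at $s=0$. ∎

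For the lower bounds, we need pools whose optimal policy is explicit. Fix $0<u_1<\dots<u_K\le1$, and let $x=\lambda/K$ and $\mu_0=x\sum_i\delta_{u_i}$. The numbers $\beta_i=b_{\mu_0}(u_i)$ satisfy
$$\beta_i=e^{-x}(\beta_{i-1}+u_i-u_{i-1}),\qquad u_0=\beta_0=0.\tag{1}$$
Define
$$m_i=\frac1{\beta_i}-\frac{e^{-x}}{\beta_{i+1}}\quad(i<K),\qquad m_K=\frac1{\beta_K},\qquad Q_0=\sum_i m_i\delta_{u_i}.$$
By (1), every $m_i$ is positive.

**Lemma 2.3** (Staircase Pools)**.** *The policy $\mu_0$ is optimal for $Q=Q_0+M\delta_z$ whenever $M\ge0$, $0\le z<u_1$ and $z|Q|\le1$. In particular, it is optimal for $Q_0$.*

*Proof.* Let $\Gamma(s)=\iint\mathbf 1(p\le s\le v)\,e^{-\mu_0[p,v]}\,dp\,dQ(v)$. By convexity of the exponential,
$$\mathrm{Rev}(\mu,Q)-\mathrm{Rev}(\mu_0,Q)\le\int\Gamma\,d(\mu-\mu_0).$$
A telescoping sum gives $\Gamma(u_l)=\beta_l\sum_{j\ge l}m_je^{-x(j-l)}=1$. If $s>z$ and $s\in(u_{l-1},u_l]$, then $\Gamma(s)\le\Gamma(u_l)$. If $s>u_K$, then $\Gamma(s)=0$. If $s\le z$, then $\Gamma(s)\le z|Q|\le1$. Hence $\int\Gamma\,d\mu\le\lambda=\int\Gamma\,d\mu_0$. ∎

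## 3 Pricing With a Wrong Forecast

Suppose that the true pool is $P$ and the seller optimizes for a forecast $Q$.

**Theorem 3.1** (Cost of a Wrong Forecast)**.** *Let $P$ and $Q$ have densities $f$ and $g$ with respect to a measure $\tau$. Then*
$$\mathrm{Loss}(\mu_Q,P)\le\int v\,\frac{(f-g)^2}{f+g}\,d\tau.$$
*If $|P|=|Q|=1$, then also*
$$\mathrm{Loss}(\mu_Q,P)\le\mathrm{KL}(P\|Q).$$
*For every $\lambda>0$, each inequality fails if its right side is multiplied by a constant less than $1$.*

### 3.1 Upper Bounding the Loss

Write $a=b_{\mu_Q}$ and $b=b_{\mu_P}$. By Lemma 2.2,
$$\mathrm{Loss}(\mu_Q,P)\le\int F\,d\tau,\qquad F=f\cdot(a-b)-ga\log(a/b).\tag{2}$$
Where $f,g>0$, applying $\log t\le t-1$ at $t=bf/(ag)$ gives
$$F\le a\,\big(f-g-g\log(f/g)\big).\tag{3}$$
We claim that, pointwise,
$$F\le v\cdot\min\Big\{\frac{(f-g)^2}{f+g},\ \varphi(f,g)\Big\}.$$
This proves both inequalities, since $\int\varphi(f,g)\,d\tau=\mathrm{KL}(P\|Q)$ for probability measures. Recall that $a,b\le v$.

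If $g=0<f$, then $F\le vf$ and $\varphi(f,g)=\infty$, so the claim holds.

If $f\ge g>0$, the bound $\log(f/g)\ge2(f-g)/(f+g)$ gives
$$f-g-g\log(f/g)\le\frac{(f-g)^2}{f+g}\le\varphi(f,g),$$
and the claim follows from (3).

If $f<g$, we use Taylor's bound $\varphi(s,t)\ge(s-t)^2/(2\max\{s,t\})$. It gives
$$F=(f-g)(a-b)-g\,\varphi(a,b)\le(f-g)(a-b)-\frac{g(a-b)^2}{2v}\le v\,\frac{(f-g)^2}{2g}.$$
The last fraction is at most $(f-g)^2/(f+g)$. By the same Taylor bound, it is also at most $\varphi(f,g)$. ∎

### 3.2 Sharpness

Take $Q=Q_0$ from Lemma 2.3, with $u_i=\zeta^{K-i}$ and $K\ge3$. For small $\Delta>0$, let $P=Q+\Delta m_K\delta_1$.

Let $\zeta\to0$. A policy with fixed masses $x_i$ at the $u_i$ then has $b(u_i)/u_i\to e^{-x_i}$. Consequently $m_i\beta_i\to1$ for every $i$, and $m_K\to e^{\lambda/K}$.

Modify $\mu_0$ by adding mass $\Delta$ at $u_K=1$ and removing $\Delta/(K-1)$ at every other $u_i$. The resulting gain on $P$ tends to
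$$(1+\Delta)(1-e^{-\Delta})+(K-1)\big(1-e^{\Delta/(K-1)}\big)=\frac{K-2}{K-1}\cdot\frac{\Delta^2}2+O(\Delta^3).$$
Both $\int v(f-g)^2/(f+g)\,d\tau$ and $\int\varphi(f,g)\,d\tau$ tend to $e^{\lambda/K}\Delta^2/2+O(\Delta^3)$. Letting $\Delta\to0$ and then $K\to\infty$, the ratio of the gain to either integral tends to $1$.

It remains to normalize $P$ and $Q$ for the KL statement. This divides the loss by $|P|$, while
$$|P|\cdot\mathrm{KL}\Big(\frac P{|P|}\Big\|\frac Q{|Q|}\Big)=\int\varphi(f,g)\,d\tau-\varphi(|P|,|Q|)\le\int\varphi(f,g)\,d\tau.$$
This completes the proof of Theorem 3.1. ∎

### 3.3 Two Consequences

From now on, $|P|=1$ and $\hat P$ is the empirical distribution of $N$ independent draws from $P$. For a finite pool, these are customers surveyed with replacement.

**Corollary 3.2.** *(a) If $P$ has $k$ support points, then $\mathbb E\,\mathrm{Loss}(\mu_{\hat P},P)\le(k-1)/N$.*

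*(b) Let $V\sim P$, let $S$ be any signal, and let $P_S$ be the law of $V$ given $S$. Then $\mathbb E\,\mathrm{OPT}(P_S)-\mathrm{OPT}(P)\le I(V;S)$.*

*Proof.* For (a), let $p_i$ and $\hat p_i$ be the masses of $P$ and $\hat P$. Theorem 3.1 bounds the expected loss by $\sum_i\mathbb E(\hat p_i-p_i)^2/p_i=\sum_i(1-p_i)/N$. For (b), the left side equals $\mathbb E\,\mathrm{Loss}(\mu_P,P_S)$, which is at most $\mathbb E\,\mathrm{KL}(P_S\|P)=I(V;S)$. ∎

## 4 Pricing From Samples

If $P$ has no atoms, then $P$ and $\hat P$ are mutually singular and Theorem 3.1 gives no rate. Nevertheless, a fast rate holds for all $P$.

> **Algorithm 1: Empirical Markdown**
>
> **Data:** The rate $\lambda$ and $N\ge1$ valuation samples.
>
> If $N\ge\lambda$, return $\hat\mu=\mu_{\hat P}$.
>
> Otherwise, return the linear markdown $X_t=1-t$.

Finding $\hat\mu$ is a concave program with at most $N$ variables. Ties may be broken by any measurable rule. Define
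$$\Psi(N,\lambda)=\theta\cdot\min\{N^{-1/2},\ (\lambda N^2)^{-1/3},\ \lambda^{-1}\}.$$

**Theorem 4.1** (Minimax Loss)**.** *Let $N\ge1$ and $\lambda>0$.*

*(a) Algorithm 1 has expected loss at most $17\,\Psi(N,\lambda)$ on every distribution on $[0,1]$.*

*(b) For every integer $k\ge1+\lambda$, there is a set of at most $k$ valuations with the following property. Every algorithm, possibly randomized, has expected loss at least*
$$c\cdot\min\Big\{\Psi(N,\lambda),\ \frac{k}{(1+\lambda)N}\Big\}$$
*on some distribution supported on that set.*

Taking $k$ large shows that the minimax loss is $\Theta(\Psi)$. It has four regimes.

| Monitoring rate | Order of the minimax loss |
|---|---|
| $\lambda\le N^{-1/2}$ | $\lambda N^{-1/2}$, as in a stream |
| $N^{-1/2}\le\lambda\le1$ | $\lambda^{2/3}N^{-2/3}$ |
| $1\le\lambda\le N$ | $\lambda^{-1/3}N^{-2/3}$ |
| $\lambda\ge N$ | $\lambda^{-1}$, attained without samples |

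For $\lambda\le1$ and $k\ge2$ valuations, Corollary 3.2(a) shows in addition that the minimax loss is $\Theta(\min\{\Psi,k/N\})$.

**Theorem 4.2** (Multiplicative Guarantee)**.** *For every distribution $P$ on $[1/\rho,1]$,*
$$\mathbb E\,\mathrm{Loss}(\mu_{\hat P},P)\le\frac{23}\theta\Big(\frac\rho N\Big)^{2/3}\mathrm{OPT}(P).$$
*If $\rho\ge12(1+\lambda)^2$, then every algorithm has expected loss at least $c_\lambda\min\{1,(\rho/N)^{2/3}\}\,\mathrm{OPT}(P)$ on some such $P$, where $c_\lambda>0$ depends only on $\lambda$.*

### 4.1 Slicing by Payment Level

For each level $y$, the customers whose expected payment exceeds $y$ are those above some threshold. Learning a markdown thus involves one threshold problem per level. Any one of them may be as hard as pricing a stream. However, a customer creates difficulty only at levels close to her own payment, so most levels are easy.

Call a family of sets a *chain* if it is totally ordered by inclusion. The following lemma is proved by standard arguments in the appendix.

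**Lemma 4.3** (Deviations on a Chain)**.** *Let $\mathcal C$ be a fixed chain of measurable sets.*

*(a) If all its sets lie in $Z$, then $\mathbb E\sup_{B\in\mathcal C}(\hat P-P)(B)\le2\sqrt{P(Z)/N}$.*

*(b) For $0<\gamma\le1/2$ and either sign,*
$$\mathbb E\sup_{B\in\mathcal C}\big[\pm(P-\hat P)(B)-\gamma\hat P(B)\big]\le\frac{2(1\pm\gamma/2)^2}{\gamma N}.$$

Write $r,b$ for the functions of $\mu_P$, and $\hat r,\hat b$ for those of $\hat\mu=\mu_{\hat P}$.

**Lemma 4.4** (Loss Decomposition)**.** *Let $\eta:(0,\theta)\to(0,1]$ be measurable, and let $Z_y=\{v:|y-r(v)|\le\eta(y)\,b(v)\}$. Then*
$$\mathbb E\,\mathrm{Loss}(\hat\mu,P)\le2\sqrt{\frac\theta N\int_0^\theta P(Z_y)\,dy}+\frac9N\int_0^\theta\frac{dy}{\eta(y)}.$$

*Proof.* Lemma 2.2 applied to $\hat P$ says that $\hat P\varphi(\hat b,b)+\hat P(\hat b-b)\le0$. Since $\hat b-b=r-\hat r$,
$$\mathrm{Loss}(\hat\mu,P)\le(P-\hat P)(r-\hat r)-\hat P\varphi(\hat b,b).\tag{4}$$
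Let $A_y=\{r>y\}$, $\hat A_y=\{\hat r>y\}$ and $s_y=\mathbf 1_{A_y}-\mathbf 1_{\hat A_y}$. By Proposition 2.1, both sets are upper intervals of $[0,1]$, and $r-\hat r=\int_0^\theta s_y\,dy$.

For $v>0$, substitute $t=v-y$ in $\varphi(\hat b,b)=\int_b^{\hat b}\log(t/b)\,dt$. This gives
$$\varphi(\hat b(v),b(v))=\int_{\{y:\,s_y(v)\ne0\}}\Big|\log\Big(1+\frac{r(v)-y}{b(v)}\Big)\Big|\,dy.$$
If $v\notin Z_y$, the integrand is at least $\log(1+\eta(y))\ge\eta(y)/2=:\gamma_y$. Hence the right side of (4) is at most $\int_0^\theta(I_y+I'_y)\,dy$, where
$$I_y=(P-\hat P)(s_y\mathbf 1_{Z_y}),\qquad I'_y=(P-\hat P)(s_y\mathbf 1_{Z_y^c})-\gamma_y\hat P(|s_y|\mathbf 1_{Z_y^c}).$$

The sets $A_y$ and $Z_y$ are deterministic. We have
$$I_y=(P-\hat P)(A_y\cap Z_y)+(\hat P-P)(\hat A_y\cap Z_y).$$
The first term has mean zero. The set $\hat A_y\cap Z_y$ belongs to a fixed chain inside $Z_y$, so Lemma 4.3(a) gives $\mathbb EI_y\le2\sqrt{P(Z_y)/N}$.

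Next, $s_y\mathbf 1_{Z_y^c}=\mathbf 1_{B_+}-\mathbf 1_{B_-}$, where $B_+=A_y\setminus(\hat A_y\cup Z_y)$ and $B_-=\hat A_y\setminus(A_y\cup Z_y)$. These sets are disjoint, and each belongs to a fixed chain. Using Lemma 4.3(b) once with each sign,
$$\mathbb EI'_y\le\frac{4+\gamma_y^2}{\gamma_yN}\le\frac9{\eta(y)N}.$$
Integrate over $y$ and apply the Cauchy–Schwarz inequality to the bound on $\mathbb EI_y$. ∎

### 4.2 Upper Bounds

We first prove an instance-dependent bound. Let $L=Pb=\mathbb EV-\mathrm{OPT}(P)$ be the expected valuation that the optimal policy leaves uncollected.

**Proposition 4.5** (Small-Loss Bound)**.** *For all $P$, $N$ and $\lambda$,*
$$\mathbb E\,\mathrm{Loss}(\hat\mu,P)\le\min\Big\{\frac{2\theta}{\sqrt N},\ \ 8\Big(\frac{\theta^2L}{N^2}\Big)^{1/3}+\frac{9\theta}N\Big\}.$$

*Proof.* By (4), the loss is at most $\int_0^\theta(P-\hat P)s_y\,dy$. Lemma 4.3(a) with $Z=[0,1]$ gives the first bound.

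For the second, take $\eta$ constant. A valuation $v$ lies in $Z_y$ for a set of levels of length at most $2\eta b(v)$. So $\int P(Z_y)\,dy\le2\eta L$, and Lemma 4.4 gives
$$\mathbb E\,\mathrm{Loss}(\hat\mu,P)\le2\sqrt{2\theta\eta L/N}+\frac{9\theta}{\eta N}.$$
Choose $\eta=\min\{1,\,3(\theta/(NL))^{1/3}\}$ and use $2\sqrt6+3<8$. ∎

*Proof of Theorem 4.1(a).* The linear markdown has $b_\mu(v)=(1-e^{-\lambda v})/\lambda\le\theta/\lambda$. Hence both its loss and $L$ are at most $\theta/\lambda$. If $N<\lambda$, then $\Psi=\theta/\lambda$ and we are done. If $N\ge\lambda$, then $1/N\le(\lambda N^2)^{-1/3}\le1/\lambda$, and Proposition 4.5 gives the bound $17\Psi$. ∎

*Proof of the upper bound in Theorem 4.2.* We may assume $N\ge\rho$. Let $R=\max_p p\,P[p,1]$. Then $R\ge1/\rho$, and a fixed price shows that $\mathrm{OPT}(P)\ge\theta R$.

Take $\eta(y)=\eta_0\sqrt y$, with $\eta_0=(RN)^{-1/3}\le1$. Solving two quadratics in $\sqrt y$ shows that the set $\{y\ge0:|y-r|\le\eta_0b\sqrt y\}$ has length
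$$\eta_0b\sqrt{\eta_0^2b^2+4r}\le2\eta_0v^{3/2},$$
where we used $r+b=v\le1$. Moreover,
$$\mathbb EV^{3/2}=\int_0^1\tfrac32\sqrt p\;P[p,1]\,dp\le3R.$$
Lemma 4.4 therefore bounds the expected loss by
$$2\sqrt{\frac{6\eta_0R}N}+\frac{18}{\eta_0N}\le23R^{1/3}N^{-2/3}\le23R\Big(\frac\rho N\Big)^{2/3}.\qquad∎$$

### 4.3 A Hard Family of Pools

We perturb each group of a staircase pool by a random sign. A seller who knows the signs can profit by shifting each markdown date. We show that the samples reveal too little to recover this profit.

Fix an integer $K\ge\Lambda$, so that $K\ge2$ and $x=\lambda/K<1$. Prescribe $\beta_i=e^{i/K}/(6\Lambda)$ for $1\le i\le K$, and define the $u_i$ by (1). They are increasing, with $u_1>1/(6\Lambda)$ and
$$u_K=\beta_K+(e^x-1)\sum_i\beta_i\le\frac{e(1+2\lambda)}{6\Lambda}<1.$$
We have $m_K\beta_K=1$, and $m_i\beta_i=1-e^{-\Lambda/K}\in[\Lambda/(2K),\Lambda/K]$ for $i<K$. It follows that
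$$\frac\Lambda4\le\sum_{i<K}m_i\beta_i\le\Lambda,\qquad\frac\Lambda2\le\sum_{i\le K}m_i\beta_i\le2\Lambda,\qquad\max_{i<K}m_i\le\frac{6\Lambda^2}K,\qquad\Lambda^2\le|Q_0|\le12\Lambda^2.\tag{5}$$

Let $Q$ be as in Lemma 2.3, and put $W=|Q|$. For $0<\Delta\le1/2$ and $\sigma\in[-1,1]^{K-1}$, define
$$Q_\sigma=Q+\Delta\sum_{i<K}\sigma_im_i\delta_{u_i},\qquad P_\sigma=Q_\sigma/|Q_\sigma|.$$
Note that $W/2\le|Q_\sigma|\le3W/2$.

**Lemma 4.6** (Loss on the Hard Family)**.** *Let $h=\min\{\Delta/32,\lambda/(2K)\}$ and $\alpha=5\Lambda\Delta\sqrt{N/(KW)}$. For every algorithm, there is $\sigma\in\{\pm1\}^{K-1}$ such that its expected loss on $P_\sigma$ is at least*
$$\frac{2\Lambda\Delta}{3W}\Big(\frac h8-\min\{\Delta\alpha^2,\ 6\Lambda\lambda\alpha\}\Big).$$

*Proof.* Draw $\sigma$ uniformly from $\{\pm1\}^{K-1}$, and let $\bar\sigma$ be its conditional mean given the samples. Put $G(\sigma)=\mathrm{Loss}(\mu_0,Q_\sigma)$, and let $\mu$ be the algorithm's output. Revenue is linear in the pool, so
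$$\mathbb E\,\mathrm{Rev}(\mu,Q_\sigma)=\mathbb E\,\mathrm{Rev}(\mu,Q_{\bar\sigma})\le\mathbb E\,\mathrm{OPT}(Q_{\bar\sigma}).$$
The equality also holds with $\mu_0$ in place of $\mu$. Therefore
$$\mathbb E\,\mathrm{Loss}(\mu,Q_\sigma)\ge\mathbb EG(\sigma)-\mathbb EG(\bar\sigma).\tag{6}$$

*Step 1: the signs are valuable.* Set $\sigma_0=\sigma_K=0$. Let $\mu_\sigma$ place mass $x+h(\sigma_i-\sigma_{i-1})$ at $u_i$. This is a policy because $2h\le x$. For $p\in(u_{l-1},u_l]$ and $l\le j$,
$$\mu_\sigma[p,u_j]=\mu_0[p,u_j]+h\sigma_j-h\sigma_{l-1}.$$
The variables $\sigma_j$ and $\sigma_{l-1}$ are independent. Thus, for $j<K$,
$$\mathbb E\big[(1+\Delta\sigma_j)\,b_{\mu_\sigma}(u_j)\big]\le\beta_j\cosh h\,(\cosh h-\Delta\sinh h)\le\beta_j(1+2h^2-\Delta h).$$
For $j=K$, the same expectation is at most $\beta_K\cosh h\le\beta_K(1+2h^2)$. Customers of valuation $z$ pay nothing under either $\mu_\sigma$ or $\mu_0$. Comparing the two policies and using (5),
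$$\mathbb EG(\sigma)\ge\frac{\Lambda\Delta h}4-4\Lambda h^2\ge\frac{\Lambda\Delta h}8.$$

*Step 2: the signs are hidden.* Write $H^2(f,g)=\sum(\sqrt f-\sqrt g)^2$. Fix all signs except $\sigma_i$. Let $Q_\pm$ be the two remaining pools and $P_\pm$ their normalizations. Then
$$H^2(P_+,P_-)\le\frac{H^2(Q_+,Q_-)}{\sqrt{|Q_+||Q_-|}}\le\frac{4m_i\Delta^2}W\le\frac{\alpha^2}N.$$
The first inequality applies the vector identity $\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\|b\|\,\big\|\frac a{\|a\|}-\frac b{\|b\|}\big\|^2$ to $\sqrt{Q_+}$ and $\sqrt{Q_-}$.

Let $f_\pm$ be the corresponding laws of the $N$ samples. With the other signs revealed, the conditional mean of $\sigma_i$ has second moment
$$\frac12\sum\frac{(f_+-f_-)^2}{f_++f_-}\le H^2(f_+,f_-)\le N\,H^2(P_+,P_-)\le\alpha^2.$$
Jensen's inequality gives $\mathbb E\bar\sigma_i^2\le\alpha^2$.

*Step 3: the posterior mean is worth little.* Apply (2) and (3) with forecast $Q$, optimal policy $\mu_0$ and true pool $Q_{\bar\sigma}$. Since $t-\log(1+t)\le t^2$ for $|t|\le1/2$,
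$$\mathbb EG(\bar\sigma)\le\Delta^2\sum_{i<K}m_i\beta_i\,\mathbb E\bar\sigma_i^2\le\Lambda\Delta^2\alpha^2.$$
Alternatively, $\mu_0$ is optimal for $Q$ and payments lie in $[0,\theta]$, so
$$\mathbb EG(\bar\sigma)\le\theta\Delta\sum_{i<K}m_i\,\mathbb E|\bar\sigma_i|\le6\Lambda^2\lambda\Delta\alpha.$$
Substitute Steps 1 and 3 into (6), and use $\mathrm{Loss}(\mu,P_\sigma)\ge\frac2{3W}\mathrm{Loss}(\mu,Q_\sigma)$. ∎

### 4.4 Lower Bounds

It remains to choose the parameters. Take a real number $N'\ge N\Lambda^2/W$ and set $\Delta=10^{-4}\sqrt{K/N'}$. Then $\alpha\le5\cdot10^{-4}$. Whenever $\Delta\le1/2$ and $h=\Delta/32$, Lemma 4.6 gives an expected loss of at least
$$c\,\frac{\Lambda K}{WN'}.\tag{7}$$

Suppose also that $N'\ge\max\{\lambda,\lambda^{-2}\}$, and put $D=(\lambda^2N')^{1/3}$. Then $\max\{1,\lambda\}\le D\le N'$, so $\lfloor4D\rfloor\ge3D\ge\Lambda$. For $K\le4D$, we have $\Delta\le2\cdot10^{-4}$ and $\Delta\le8\cdot10^{-4}\lambda/K$. Hence (7) holds for every integer $K\in[\Lambda,4D]$.

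*Proof of Theorem 4.1(b).* Take $Q=Q_0$, so that $\Lambda^2\le W\le12\Lambda^2$.

First suppose $\lambda^2N\ge1$. Choose $N'=\max\{N,\lambda\}$ and $K=\min\{k,\lfloor4D\rfloor\}$. By (7), the loss is at least $c\min\{k,D\}/(\Lambda N')$. If $\lambda\le N$, this suffices because
$$\frac D{\Lambda N}=\frac\lambda\Lambda(\lambda N^2)^{-1/3}\ge\frac\Psi2.$$
If $\lambda>N$, then $D=\lambda<k$ and $D/(\Lambda N')=1/\Lambda\ge\Psi/2$.

Now suppose $\lambda^2N<1$, so that $\Lambda<2$. Choose $K=2$ and $N'=N$. If $h=\Delta/32$, then (7) gives $c/N\ge c\lambda/\sqrt N$. Otherwise $h=\lambda/4$, and the bracket in Lemma 4.6 is at least $\lambda/32-12\lambda\alpha\ge\lambda/64$. The loss is again at least $c\lambda/\sqrt N$. Since $\Psi\le\lambda/\sqrt N$, we are done. ∎

*Proof of the lower bound in Theorem 4.2.* Take $z=1/\rho$ and $M=\rho-|Q_0|$. By (5) and $\rho\ge12\Lambda^2$, Lemma 2.3 applies with $W=\rho$. Choose $N'=\max\{N\Lambda^2/\rho,\lambda,\lambda^{-2}\}$ and $K=\lfloor4D\rfloor$. By (7), the loss is at least $c_\lambda\rho^{-1}\min\{1,(\rho/N)^{2/3}\}$. On the other hand, $\mathrm{OPT}(P_\sigma)$ is at most the mean valuation, which is at most
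$$\frac{Mz+\frac32|Q_0|}{\rho/2}\le\frac{2+36\Lambda^2}\rho.\qquad∎$$

## 5 Repeated Seasons

The fast rate does not depend on independent sampling. In season $t=1,\dots,T$, the seller chooses a policy $\mu_t$. An arbitrary distribution $P_t$ on $[0,1]$ is then revealed. Her *regret* is
$$\max_\mu\sum_t\mathrm{Rev}(\mu,P_t)-\sum_t\mathrm{Rev}(\mu_t,P_t).$$

**Theorem 5.1** (Adversarial Pools)**.** *For $T\ge2$, there is a deterministic algorithm with regret $O\big((\lambda\log T)^{2/3}T^{1/3}+\log T\big)$. Every algorithm has worst-case expected regret at least $cT\,\Psi(T,\lambda)$, which is $\Omega(T^{1/3})$ at fixed $\lambda$.*

*Proof.* Let $\mathcal M$ consist of the policies $(\lambda/J)\sum_{j=1}^J\delta_{p_j}$ with every $p_j\in\{0,1/T,\dots,1\}$. Then $|\mathcal M|\le(T+1)^J$.

We first show that $\mathcal M$ contains a good policy. Round the prices of the best policy in hindsight down to the grid, and call the result $\mu$. The largest acceptable price that a customer sees falls by at most $1/T$, so the total cost is at most $1$.

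Draw $U$ uniformly from $[0,1]$, and let $p_j$ be the price of $\mu$ at time $(j-1+U)/J$. This defines a random $\mu'\in\mathcal M$. The times at which the price of $\mu$ lies in $[p,v]$ form an interval. So $\mu'[p,v]$ has mean $\mu[p,v]$, and almost surely it equals one of two consecutive multiples of $\lambda/J$. Its variance is at most $\lambda^2/(4J^2)$, and Taylor's theorem gives
$$\mathbb E\,b_{\mu'}(v)\le b_\mu(v)+\frac{\lambda^2}{8J^2}.$$

We now compete with $\mathcal M$ by weighted averaging [Kivinen and Warmuth, 1999]. Let $\ell_t(\nu)=P_tb_\nu\le1$. Along any segment of policies, the Cauchy–Schwarz inequality gives $(\ell_t')^2\le\ell_t\ell_t''\le\ell_t''$. Hence $e^{-\ell_t}$ is concave.

Give each $\nu\in\mathcal M$ the weight $\exp(-\sum_{s<t}\ell_s(\nu))$, and let $Y_t$ be the total weight. The algorithm plays the weighted average $\mu_t$ of these measures. Concavity gives $e^{-\ell_t(\mu_t)}\ge Y_{t+1}/Y_t$, and therefore
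$$\sum_t\ell_t(\mu_t)\le\min_{\nu\in\mathcal M}\sum_t\ell_t(\nu)+\log|\mathcal M|.$$
The regret is at most $1+T\lambda^2/(8J^2)+J\log(T+1)$. Take $J=\lceil(\lambda^2T/\log(T+1))^{1/3}\rceil$.

For the lower bound, let $P_t=\delta_{V_t}$, with the $V_t$ drawn independently from $P$. By concavity of revenue, the expected regret is at least $T\cdot\mathbb E\,\mathrm{Loss}(T^{-1}\sum_t\mu_t,P)$. The averaged policy is computed from at most $T$ samples, so Theorem 4.1(b) applies. ∎

## 6 Future Work

1. Shape constraints: A monotone hazard rate improves the exponent for a stream. We do not know whether it does so for a pool.
2. Few valuations and frequent monitoring: Our bounds are tight jointly in $(N,\lambda,k)$ for $\lambda\le1$. The joint dependence for large $\lambda$ remains open.
3. Computation: The algorithm of Theorem 5.1 averages over exponentially many policies, and we have not given an efficient implementation.
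4. Limited inventory: A stock constraint couples the customers' payments. It is open when the cost of a wrong forecast remains quadratic.

## Appendix: Proof of Lemma 4.3

Let $V_1,\dots,V_N$ be the samples, and let $\xi_1,\dots,\xi_N$ be independent uniform signs. Given the samples, the index sets $\{i:V_i\in B\}$ for $B\in\mathcal C$ are nested. They are therefore prefixes of one ordering, which depends only on the samples. Let $S_j$ be the sum of the first $j$ signs in this ordering, with $S_0=0$.

(a) Let $J$ be the number of samples in $Z$. Symmetrization bounds the expectation by $\frac2N\,\mathbb E\max_{0\le j\le J}S_j$. Given the samples, the reflection principle yields $\mathbb E\max_{j\le J}S_j\le\mathbb E|S_J|\le\sqrt J$. Finally, $\mathbb E\sqrt J\le\sqrt{NP(Z)}$.

(b) Put $\kappa=1\pm\gamma/2$. Then
$$\pm(P-\hat P)-\gamma\hat P=\pm\kappa(P-\hat P)-\tfrac\gamma2(P+\hat P).$$
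By Jensen's inequality, the expected supremum does not decrease if we replace $P$ by the empirical measure of an independent sample $V'_1,\dots,V'_N$. Swap each pair $(V_i,V'_i)$ at random, which leaves the last term unchanged. Separating the two samples then gives the upper bound
$$\frac2N\,\mathbb E\sup_{B\in\mathcal C}\sum_i\big(\kappa\xi_i-\tfrac\gamma2\big)\mathbf 1(V_i\in B)\le\frac2N\,\mathbb E\max_{0\le j\le N}\big(\kappa S_j-\tfrac\gamma2j\big).$$
Since $\cosh t\le e^{t^2/2}$, the process $\exp\big(\frac\gamma{\kappa^2}(\kappa S_j-\frac\gamma2j)\big)$ is a supermartingale that starts at $1$. The maximum therefore exceeds $t$ with probability at most $e^{-\gamma t/\kappa^2}$, and its mean is at most $\kappa^2/\gamma$. ∎
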